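\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RS}{\mathbb{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Suitable Weights and Frequencies Realize Every Frequency-Locking Pattern of Kuramoto Oscillators on Every Connected Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which groups of Kuramoto-Sakaguchi oscillators can lock to a common mean frequency on a given connected undirected graph. If the phase shift $\alpha$ satisfies $\cos\alpha\ne0$, every partition of the nodes occurs: for a nonempty open set of positive symmetric weights and natural frequencies, almost every solution has bounded phase differences within the blocks and drifts between them. The nodes of a block may be arbitrarily far apart, and no symmetry is needed. The condition on $\alpha$ is sharp, and it includes the classical Kuramoto model. We then consider prescribed weights. For all but finitely many $\alpha\in(-\pi/2,\pi/2)$, detuning alone locks any chosen set of nodes, from an open set of initial phases, while all other nodes drift. An exact computation on three nodes shows that $\alpha=0$ must be excluded from this second result.
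\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{emote} synchronization occurs when oscillators lock to each other although the nodes that connect them run at other frequencies. It has been proposed as one reason why the functional connectivity of the brain differs from its anatomy \cite{vlasov2016}. Behind this proposal lies a basic question: how much does the graph of a network restrict which groups of nodes can synchronize?

The analytical results mostly concern stars. Bergner \emph{et al.} \cite{bergner} found remote synchronization in a star of Stuart-Landau oscillators with a detuned hub, and concluded that Kuramoto oscillators cannot produce it; see \cite{gambuzza} for larger networks. Vlasov and Bifone \cite{vlasov2016}, building on \cite{vlasov2015}, showed that it can be stable in a star of identical phase oscillators with a phase shift, and is only neutrally stable without one. Kumar and Rosenblum \cite{kumar} treated three nonidentical, equally coupled oscillators to second order, and also found none in the Kuramoto model; see also \cite{gracht}. Qin, Kawano, Anderson and Cao \cite{source} used periodic averaging to show that strong detuning of the center synchronizes the two ends of a symmetric three-node star for each phase shift in $(0,\pi/2)$. They left unequal weights and more complex networks as open problems, and these are our starting point.

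On larger graphs, exact equality of phases has been tied to symmetry or to balance conditions on the weights \cite{nicosia,mediators,tiberi,menara}. Bounded phase differences have been obtained for subnetworks with strong internal coupling \cite{cohesive}, and prescribed phase-locked configurations have been obtained by tuning weights and frequencies \cite{functional}. Frequency clusters of nonadjacent nodes have been seen in simulations of locally coupled oscillators \cite{zheng}. To our knowledge, it has not been determined which frequency clusters a general graph can support.

In this paper, we show that a connected graph imposes no restriction. If $\cos\alpha\neq 0$, each partition of its nodes is the pattern of almost every solution, for an open set of weights and frequencies (Theorem~\ref{th:main}). For instance, a nearest-neighbor chain of classical Kuramoto oscillators can carry any number of arbitrarily interleaved clusters. We also extend the detuning mechanism of \cite{source} to connected networks with prescribed weights. Apart from finitely many phase shifts, it locally locks any chosen set of nodes (Theorem~\ref{th:detune}). Throughout, locking means bounded phase differences, as in \cite{bergner,kumar}, and not equal phases.

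The proof of Theorem~\ref{th:main} uses one drifting pair as a clock. Its signal has a comb of spectral lines, and the other nodes are attached one at a time, each locking to the line assigned to its block. The tools for one such step are classical, namely normal hyperbolicity and averaging with the adjoint equation \cite[Chap.~9]{hi}. The use of successively weaker couplings is in the spirit of \cite{ff}. The difficulty is that the edges are undirected, so the reaction of the network can cancel the force that should lock the new node. We exclude this cancellation with a family of determinants that is closed under the removal of a leaf.

Section~\ref{sec:2} states the problem. Section~\ref{sec:3} proves the realization theorem, and Section~\ref{sec:4} treats prescribed weights. Section~\ref{sec:5} concludes, and three computations are deferred to the Appendix.

\textit{Notations}: The imaginary unit is $\ii$, the all-ones vector is $\one$, and $\RS^1=\R/2\pi\mathbb Z$. Along a solution, phases are lifted continuously to $\R$. The mean of a $2\pi$-periodic function $f$ is $\av f$.

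\section{Problem Formulation}\label{sec:2}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes. We consider
\begin{equation}\label{model}
\dot\theta_j=\omega_j+\sum_{l}a_{jl}\sin(\theta_l-\theta_j-\alpha),\qquad j\in\mathcal V,
\end{equation}
where $a_{jl}=a_{lj}$ is positive on edges and zero otherwise. The classical Kuramoto model is the case $\alpha=0$.

\begin{definition}
Let $\mathcal P$ be a partition of $\mathcal V$. A solution of \eqref{model} \emph{has the pattern} $\mathcal P$ if $\theta_j-\theta_l$ is bounded on $[0,\infty)$ whenever $j$ and $l$ lie in the same block, and
$\liminf_{t\to\infty}|\theta_j(t)-\theta_l(t)|/t>0$ whenever they do not.
\end{definition}

A block that does not induce a connected subgraph is remotely synchronized. We ask which patterns occur for an open set of parameters. The smallest case already shows the difficulty.

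\begin{example}\label{ex}
Take the path $1-2-3$, the pattern $\{\{1,3\},\{2\}\}$, and $\alpha=0$. Let node $2$ be detuned by a large amount $\nu$. Second-order averaging couples nodes $1$ and $3$ by adding the same term $a_{12}a_{23}\cos(\theta_3-\theta_1)/(2\nu)$ to both equations. This term drops out of $\dot\theta_3-\dot\theta_1$, so no locking is visible at this order.
\end{example}

\section{Realization of Arbitrary Patterns}\label{sec:3}

\subsection{Main Result}

\begin{theorem}\label{th:main}
Let $\mathcal G$ be connected, and let $\mathcal P$ be any partition of its nodes.
\begin{enumerate}
\item If $\cos\alpha\ne0$, there is a nonempty open set of parameters $(\omega,a)\in\R^{\mathcal V}\times(0,\infty)^{\mathcal E}$, for each of which the following holds. For an open set of initial phases of full measure, the solution of \eqref{model} has the pattern $\mathcal P$. The phase differences of all these solutions converge to one exponentially stable periodic orbit, or to one exponentially stable equilibrium if $\mathcal P$ has a single block.
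\item If $\cos\alpha=0$ and almost every solution has the pattern $\mathcal P$, then $\omega$ is constant on each block. Hence no such open set of parameters exists if some block has two or more nodes.
\end{enumerate}
\end{theorem}

The rest of this section proves the theorem. Until Section~\ref{sec:proof}, we assume $\cos\alpha>0$ and work on a tree with nodes $1,\dots,n$. Nodes $1$ and $2$ are adjacent, and each $v\ge3$ has exactly one neighbor among $1,\dots,v-1$, called its parent. Each node has an integer label $k_j$, with $k_1=0$ and $k_2=1$. We write $\mathcal T_v$ for the subtree on $1,\dots,v$, and $k$ for its vector of labels.

\subsection{Preparatory Results}

We call a compact invariant $C^1$ submanifold $\mathcal R$ of a flow $\Phi_t$ \emph{normally hyperbolic} if the tangent bundle along it has a continuous invariant splitting $T\mathcal R\oplus E^s\oplus E^u$ such that, for some $\lambda>\mu\ge0$ and all $t\ge0$,
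\begin{gather*}
\|D\Phi_t|_{E^s}\|+\|D\Phi_{-t}|_{E^u}\|\le Ce^{-\lambda t},\\
\|D\Phi_{\pm t}|_{T\mathcal R}\|\le Ce^{\mu t}.
\end{gather*}
We use two standard facts about smooth flows on a compact manifold.

(F1) \cite{fen1,fen2,hps} Such an $\mathcal R$ has arbitrarily small neighborhoods $U$ with the following property. For every sufficiently $C^1$-close vector field, the largest invariant set in $U$ is a normally hyperbolic manifold close to $\mathcal R$, with bundles of the same dimensions. The points whose forward orbits stay in $U$ lie in a $C^1$ submanifold of codimension $\dim E^u$. If $\mu=0$ and the field depends smoothly on a small parameter, the continued manifold is $C^r$ jointly with the parameter, for any fixed $r$. If also $E^u=0$, the asymptotic phase map onto $\mathcal R$ is $C^r$.

(F2) \cite[Chap.~II]{conley} The chain recurrent set is compact and invariant, contains every $\omega$-limit set, and depends upper semicontinuously on the vector field. The flow restricted to it is chain recurrent.

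\begin{definition}\label{def:lock}
A network \eqref{model} on $\mathcal T_v$ is \emph{$k$-locked} if the following two conditions hold.
\begin{enumerate}
\item It has a solution $\vartheta$ with $\vartheta(t+2\pi)=\vartheta(t)+2\pi k$ and $\dot\vartheta_2>\dot\vartheta_1$. All Floquet multipliers of $\vartheta$, except the two that belong to $\one$ and $\dot\vartheta$, lie inside the unit circle.
\item Its chain recurrent set is contained in a disjoint union of the torus $\Gamma=\{\vartheta(\chi)+\rho\one:\rho,\chi\in\RS^1\}$ and finitely many normally hyperbolic manifolds $\mathcal R_p$ with $E^u\ne0$.
\end{enumerate}
\end{definition}

The torus $\Gamma$ is normally hyperbolic with $\mu=0$ and $E^u=0$. The second condition makes almost global attraction robust.

\begin{proposition}\label{p:robust}
Consider a smooth vector field that depends only on phase differences and is sufficiently $C^1$-close to a $k$-locked network. It has a solution with
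\begin{equation}\label{relper}
\theta(t+T)=\theta(t)+2\pi k+c\one
\end{equation}
for some $T>0$ and $c\in\R$. The phase differences of this solution form an exponentially stable periodic orbit, whose basin is open and has full measure.
\end{proposition}

\begin{IEEEproof}
The phase differences of $\vartheta$ form a hyperbolic stable periodic orbit. This orbit persists with the same winding numbers, which gives \eqref{relper}. Its preimage is the continuation of $\Gamma$.

By (F2), the perturbed chain recurrent set lies in small disjoint neighborhoods of $\Gamma$ and the $\mathcal R_p$. Being invariant, it lies in their continuations by (F1). Each $\omega$-limit set is connected, so it lies in one of them. By (F1), the solutions that approach the continuation of an $\mathcal R_p$ start in a countable union of submanifolds of positive codimension. All others approach the continuation of $\Gamma$.
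\end{IEEEproof}

For a $k$-locked network, let $J(t)$ be the Jacobian along $\vartheta$. There is a unique $2\pi$-periodic real matrix $Z(t)$ with two rows such that
\begin{equation}\label{adjoint}
\dot Z=-ZJ,\qquad Z\,[\,\one\ \ \dot\vartheta\,]=I_2 .
\end{equation}
It is the derivative along $\vartheta$ of the asymptotic phase map $\theta\mapsto(\rho,\chi)$. We denote its columns by $Z_u$.

Define signs by $\sigma_1=\sigma_2=1$, and $\sigma_v=-\sigma_u$ when $u$ is the parent of $v$. For a node $u$ and an integer $N$, put
\begin{equation}\label{AB}
\begin{gathered}
e_{u,N}(t)=e^{\ii\sigma_u(\vartheta_u(t)-Nt)},\\
A_{u,N}=\av{e_{u,N}},\qquad B_{u,N}=e^{\ii\sigma_u\alpha}\av{Z_ue_{u,N}} .
\end{gathered}
\end{equation}
The number $A_{u,N}$ is the amplitude of the spectral line $N$ at node $u$. The vector $B_{u,N}\in\mathbb C^2$ measures the response of the network to forcing at that node and frequency.

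\subsection{Attaching a Node via Averaging}

Let a $k$-locked network on $\mathcal T_{v-1}$ be given, and let $u$ be the parent of $v$. We abbreviate
\begin{gather*}
\sigma=\sigma_u,\qquad \eta_0=e^{\ii\sigma\alpha},\qquad \kappa_0=(1,\,k_v),\\
A_0=A_{u,k_v},\qquad B_0=B_{u,k_v},
\end{gather*}
and define the \emph{locking coefficient}
\begin{equation}\label{K}
K=A_0+\eta_0\kappa_0B_0 .
\end{equation}
Its first term is the force on the new node, and its second term is the reaction of the network.

\begin{proposition}\label{p:attach}
Suppose $K\ne0$. Choose $\psi\in\R$ such that $\zeta=e^{-\ii\sigma(\psi+\alpha)}$ satisfies $\re(\zeta K)>0$, and put
\begin{equation}\label{yQ}
y=\frac{\re(\zeta\eta_0B_0)}{\re(\zeta K)},\qquad Q=I_2-y\kappa_0 .
\end{equation}
There is a sequence of $k$-locked networks on $\mathcal T_v$, with $a_{uv}=\eps\to0$ and $\omega_v\to k_v$, such that uniformly on $[0,2\pi]$,
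\begin{equation}\label{limits}
\begin{aligned}
\vartheta^\eps_j&\to\vartheta_j, & Z^\eps_j&\to QZ_j\qquad(j<v),\\
\vartheta^\eps_v&\to k_vt+\psi,\quad & Z^\eps_v&\to y .
\end{aligned}
\end{equation}
\end{proposition}

\begin{IEEEproof}
We first construct the networks. Attach $v$ with weight $\eps$ and frequency $k_v+\eps\delta$, where $\delta=-\sigma\im(\zeta K)$. At $\eps=0$, the flow is the product of the old flow and a rotation. The manifolds $\Gamma\times\RS^1$ and $\mathcal R_p\times\RS^1$ are normally hyperbolic and contain its chain recurrent set. By (F1) and (F2), the same holds for their continuations when $\eps$ is small.

Let $\mathcal N_\eps$ be the continuation of $\Gamma\times\RS^1$. By uniqueness, it is invariant under common rotations. As coordinates on it we use $\theta_v$ and the asymptotic phases $(\rho,\chi)$ of the old network. With $\varphi=\theta_v-\rho-k_v\chi$, the flow on $\mathcal N_\eps$ is
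\begin{align*}
\binom{\dot\rho}{\dot\chi}&=\binom01+\eps Z_u(\chi)\sin(k_v\chi+\varphi-\vartheta_u(\chi)-\alpha),\\
\dot\theta_v&=k_v+\eps\delta+\eps\sin(\vartheta_u(\chi)-k_v\chi-\varphi-\alpha),
\end{align*}
up to errors that are $O(\eps^2)$ in $C^1$ and do not depend on $\rho$. As in \cite{source}, we take the fast scalar $\chi$ as the independent variable. Integration over one period gives the return map
\[
\varphi\mapsto\varphi+2\pi\eps\big[\delta+\sigma\im(e^{-\ii\sigma(\varphi+\alpha)}K)\big]+O(\eps^2).
\]
The bracket has exactly two zeros, both simple. One is $\psi$, where the slope is $-\re(\zeta K)<0$. So the return map has exactly one sink, which tends to $\psi$, and one source, and these are its only chain recurrent points.

The sink and the source give two invariant two-tori in $\mathcal N_\eps$. By (F2), they contain the part of the chain recurrent set that lies in $\mathcal N_\eps$. The directions normal to $\mathcal N_\eps$ are contracted. Thus the first torus has all nontrivial multipliers inside the unit circle, and the second is normally hyperbolic with $\dim E^u=1$.

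The solution that starts from the sink at $\rho=\chi=0$ satisfies \eqref{relper} with $T\to2\pi$ and $c\to0$. Subtract $c/T$ from all frequencies, and then multiply all frequencies and weights by $T/2\pi$. This only changes the rotating frame and the unit of time. The resulting network is $k$-locked, and we again write $\eps$ for $a_{uv}$. The limits of $\vartheta^\eps$ follow by continuous dependence.

It remains to find the limit of $Z^\eps$. With $x=\vartheta^\eps_u-\vartheta^\eps_v$, every row solution of the new adjoint equation satisfies
\begin{equation}\label{zv}
\dot z_v=\eps\,[\,z_v\cos(x-\alpha)-z_u\cos(x+\alpha)\,].
\end{equation}
A bounded sequence of periodic row solutions has a subsequence that converges to a periodic solution of the decoupled adjoint equation. The limit has the form $(bZ(t),b_v)$, with a constant row $b$ and a constant scalar $b_v$. Averaging \eqref{zv}, dividing by $\eps$ and passing to the limit gives
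\[
b_v\re(\zeta A_0)=b\re(\zeta\eta_0B_0).
\]
The limit of $z\,[\,\one\ \ \dot\vartheta^\eps\,]$ is the row $r=b+b_v\kappa_0$. These two equations give $b_v=ry$ and $b=rQ$.

If a row of $Z^\eps$ were unbounded, dividing it by its norm would produce a nonzero limit with $r=0$, which is impossible. Hence $Z^\eps$ is bounded, and \eqref{adjoint} identifies each of its limit points as the one in \eqref{limits}.
\end{IEEEproof}

\subsection{Nonvanishing of the Locking Coefficient}

We need $K\ne0$ at every step. This condition does not propagate by itself, so we strengthen it. A \emph{probe} is a quadruple $p=(u,N,\kappa,\eta)$, where $u$ is a node, $N$ is an integer, $\kappa$ is a real row of length two with first entry $1$, and $\eta\in\{e^{\ii\alpha},e^{-\ii\alpha}\}$. For a list of probes, with repetitions allowed, define
\begin{equation}\label{Delta}
\Delta(p_1,\dots,p_m)=\det\big[\delta_{jl}A_{u_l,N_l}+\eta_l\kappa_jB_{u_l,N_l}\big]_{j,l=1}^m,
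\end{equation}
where $\delta_{jl}$ is the Kronecker symbol. Then $K=\Delta(p_0)$ for $p_0=(u,k_v,\kappa_0,\eta_0)$.

To each probe $p$ on $\mathcal T_v$ we assign a probe $p'$ on $\mathcal T_{v-1}$. If the node of $p$ is not $v$, then $p'=p$. Otherwise,
\[
(v,N,\kappa,\eta)'=(u,\,2k_v-N,\,\kappa,\,\eta).
\]
Neither $p_0$ nor this assignment depends on the weights or frequencies.

\begin{proposition}\label{p:step}
Let $\mathcal F$ be a finite family of lists of probes on $\mathcal T_v$. Suppose a $k$-locked network on $\mathcal T_{v-1}$ has $\Delta(p_0)\ne0$, and $\Delta(p_0,p_1',\dots,p_m')\ne0$ for every $(p_1,\dots,p_m)\in\mathcal F$. Then some $k$-locked network on $\mathcal T_v$ has $\Delta\ne0$ on all lists in $\mathcal F$.
\end{proposition}

\begin{IEEEproof}
We apply Proposition~\ref{p:attach}, leaving $\psi$ free in its open half circle. Put $w=\zeta^{-2}=e^{2\ii\sigma(\psi+\alpha)}$. By \eqref{yQ},
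\[
y=\frac{\eta_0B_0+w\,\overline{\eta_0B_0}}{K+w\overline K}.
\]
Thus $y$ and $Q$ extend to rational functions of $w\in\mathbb C$. They are regular at $w=0$, with values $y_0=\eta_0B_0/K$ and $Q_0=I_2-y_0\kappa_0$.

Write $(A_p,B_p)$ for the coefficients \eqref{AB} of a probe $p$. We claim that there are scalars $c_p$, depending on $\eps$ and $\psi$, such that $c_p(A^\eps_p,B^\eps_p)$ converges as $\eps\to0$ to a rational function of $w$ whose value at $w=0$ is
\begin{equation}\label{claim}
(A_{p'},\,Q_0B_{p'}).
\end{equation}

If the node of $p$ is not $v$, take $c_p=1$ and use \eqref{limits}.

If the node is $v$ and $N=k_v$, take $c_p=A_0e^{\ii\sigma\psi}$. Since $\sigma_v=-\sigma$, the limit is $(A_0,\eta_0^{-1}A_0y)$. Its second entry at $w=0$ is $A_0B_0/K$, which equals $Q_0B_0$ by \eqref{K}.

Now let the node be $v$ and $N\ne k_v$. Write $E=e^\eps_{v,N}$, $x=\vartheta_u^\eps-\vartheta_v^\eps$ and $N'=2k_v-N$. The derivatives of $E$ and $Z^\eps_vE$ have mean zero. With \eqref{zv}, this gives the exact identities
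\begin{align*}
(N-\omega_v)\av E&=\eps\av{E\sin(x-\alpha)},\\
\ii\sigma(N-\omega_v)\av{Z_v^\eps E}&=\eps\av{Z^\eps_uE\cos(x+\alpha)}\\
&\quad-\eps\av{Z_v^\eps Ee^{-\ii\sigma(x-\alpha)}}.
\end{align*}
By \eqref{limits}, $Ee^{\ii\sigma x}\to e^{-2\ii\sigma\psi}e_{u,N'}$ and $Ee^{-\ii\sigma x}\to\overline{e_{u,N}}$. Taking $c_p=2\ii\sigma(N-\omega_v)e^{\ii\sigma(2\psi+\alpha)}/\eps$, we obtain
\begin{align*}
c_pA^\eps_p&\to A_{u,N'}-w\overline{A_{u,N}},\\
c_pB^\eps_p&\to QB_{u,N'}+w\big(\eta_0^{-2}Q\overline{B_{u,N}}-2\eta_0^{-1}y\overline{A_{u,N}}\big).
\end{align*}
This proves the claim.

Column $l$ of \eqref{Delta} is linear in $(A_{p_l},B_{p_l})$. Therefore $c_{p_1}\cdots c_{p_m}\Delta^\eps(p_1,\dots,p_m)$ converges to a rational function of $w$. By \eqref{claim}, its value at $w=0$ is
\[
\det\big[\delta_{jl}A_{p_l'}+\eta_l\kappa_jQ_0B_{p_l'}\big]
=\frac{\Delta(p_0,p_1',\dots,p_m')}{K}.
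\]
Indeed, the matrix on the left is the Schur complement of the entry $K$ in the matrix that defines $\Delta(p_0,p_1',\dots,p'_m)$.

This value is nonzero, so the rational function has finitely many zeros. We choose $\psi$ to avoid them for all lists in $\mathcal F$, and then take $\eps$ small.
\end{IEEEproof}

The induction starts from the following result, which is proved in Appendix~\ref{app:pair}.

\begin{proposition}\label{p:pair}
For $q\in(0,1)$, the network on $\mathcal T_2$ with
\begin{equation}\label{pair}
\omega_1=\frac{-q^2}{1-q^2},\quad \omega_2=\frac1{1-q^2},\quad a_{12}=\frac{q}{(1-q^2)\cos\alpha}
\end{equation}
is $k$-locked. For each list of probes on $\mathcal T_2$, the determinant $\Delta$ vanishes only at isolated values of $q$.
\end{proposition}

\textit{Continuation of Example~\ref{ex}}: Take the labels $(0,1,0)$ and the pair \eqref{pair}. Formulas \eqref{Zpair} and \eqref{hyp} below give $|K|=\frac34q^3+O(q^5)$. The terms of order $q$ cancel, as we saw, but the next ones do not. Hence, for small $q$ and much smaller $a_{23}$, the two ends lock for an interval of values of $\omega_3$, while the center drifts.

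\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

\begin{IEEEproof}
Suppose first that $\cos\alpha>0$ and $\mathcal P$ has at least two blocks. Some edge joins two blocks. Call its ends $1$ and $2$, give their blocks the labels $0$ and $1$, and give the other blocks the labels $2,3,\dots$. Extend this edge to a spanning tree, numbered as above.

We define finite families of lists backwards, starting from $\mathcal F_n=\emptyset$. Given $\mathcal F_v$ and the probe $p_0$ associated with $v$, let $\mathcal F_{v-1}$ consist of $(p_0)$ and all lists $(p_0,p_1',\dots,p_m')$ with $(p_1,\dots,p_m)\in\mathcal F_v$. Proposition~\ref{p:pair} gives a $k$-locked pair with $\Delta\ne0$ on $\mathcal F_2$. Applying Proposition~\ref{p:step} for $v=3,\dots,n$ gives a $k$-locked network on the spanning tree.

Proposition~\ref{p:robust} applies to all nearby parameters, including those with small positive weights on the remaining edges of $\mathcal G$. On the solution \eqref{relper}, and hence on every solution in its basin,
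\[
\theta_j(t)-\theta_l(t)=2\pi(k_j-k_l)t/T+O(1).
\]
This is the pattern $\mathcal P$.

Suppose next that $\cos\alpha>0$ and $\mathcal P$ has one block. We start from one node with $\omega_1=0$ and set all labels to zero. Now $\vartheta$ is an equilibrium, $\Gamma=\{\vartheta+\rho\one\}$ is a circle, and $Z$ is the left null vector of $J$ with $Z\one=1$. The proof of Proposition~\ref{p:robust} and the construction in Proposition~\ref{p:attach} apply with $\chi$ omitted. The return map is replaced by the scalar equation
\[
\dot\varphi=\eps[\delta+\sin(\vartheta_u-\varphi-\alpha)-Z_u\sin(\varphi-\vartheta_u-\alpha)]+O(\eps^2).
\]
We maintain the property that $\cos(\vartheta_l-\vartheta_j-\alpha)>0$ for adjacent $j,l$. Then $J$ has nonnegative off-diagonal entries and zero row sums, so $Z\ge0$. The slope of the bracket at $\varphi=\vartheta_u$ is $-(1+Z_u)\cos\alpha<0$. We can thus take $\psi=\vartheta_u$, which preserves the property for small $\eps$.

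If $\cos\alpha<0$, we construct the tree for the phase shift $\alpha-\pi$. Adding $\pi$ to the phases on one side of its bipartition turns it into a network with phase shift $\alpha$. The remaining edges are then added as before. This proves 1).

The divergence of \eqref{model} is $-2\cos\alpha\sum_{\{j,l\}\in\mathcal E}a_{jl}\cos(\theta_l-\theta_j)$. If $\cos\alpha=0$, the flow preserves volume, so the mean of $(\theta_j(t)-\theta_j(0))/t$ over all initial phases is $\omega_j$. If $\theta_j-\theta_l$ is bounded for almost every solution, dominated convergence gives $\omega_j=\omega_l$. This proves 2).
\end{IEEEproof}

By Proposition~\ref{p:robust}, statement 1) also survives small asymmetries of the weights, small differences between the phase shifts of the edges, and small higher harmonics in the coupling.

\section{Remote Synchronization by Detuning Alone}\label{sec:4}

\subsection{Problem Statements and Results}

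In \cite{source}, the weights are given and only a natural frequency is adjusted. Theorem~\ref{th:main} does not hold in that setting, as the next result shows. It is an exact version, valid at every coupling strength, of the second-order conclusion of \cite{kumar}. The proof is in Appendix~\ref{app:no}.

\begin{proposition}\label{p:no}
Consider the path $1-2-3$ with $a_{12}=a_{23}$ and $\alpha=0$. If some solution has the pattern $\{\{1,3\},\{2\}\}$, then $\omega_1=\omega_3$.
\end{proposition}

For most phase shifts, however, detuning works at any distance and without symmetry.

\begin{theorem}\label{th:detune}
Fix the weights in \eqref{model}. Suppose that the blocks of $\mathcal P$ with two or more nodes lie in pairwise disjoint connected induced subgraphs, one block in each, of diameter at most $\bar d$. Let $|\alpha|<\pi/2$, put $\beta=\pi/2-\alpha$, and assume
\begin{equation}\label{generic}
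\sin(d\beta)\ne0,\qquad d=1,\dots,\bar d .
\end{equation}
Then there are nonempty open sets of natural frequencies and of initial phases for which all solutions have the pattern $\mathcal P$. The phase differences within each block can be kept within any prescribed distance of $\{0,\pi\}$.
\end{theorem}

Taking the whole graph as the subgraph, we see that any set $\mathcal S\subset\mathcal V$ can be locked while all other nodes drift. Condition \eqref{generic} excludes only finitely many $\alpha$.

\subsection{The Averaged System}

We first treat one set $\mathcal S$ in a connected graph of diameter at most $\bar d$, and call the other nodes \emph{mediators}. Put $\omega=\nu/\eps+\delta$. Here $\nu$ vanishes on $\mathcal S$ and has rationally independent entries on the mediators, and $\delta$ is supported on $\mathcal S$. After rescaling time, \eqref{model} reads
\begin{gather*}
\dot\theta=\nu+\eps(\delta+f(\theta)),\\
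f_j(\theta)=-\sum_la_{jl}\cos(\theta_l-\theta_j+\beta).
\end{gather*}

The \emph{$d$-classes} are the classes of the equivalence relation on $\mathcal S$ generated by having graph distance at most $d$. A \emph{$d$-link} is a path of length $d$ between nodes in different $(d-1)$-classes. Such a path is a shortest path, and its interior nodes are mediators. Its weight is
\[
w=\prod_{\text{edges }\{u,v\}}a_{uv}\Big/\prod_{\text{interior }v}2\nu_v .
\]
The $d$-links connect the $(d-1)$-classes that make up each $d$-class.

Higher-order averaging \cite{svm} gives the following result, proved in Appendix~\ref{app:nf}.

\begin{proposition}\label{p:nf}
For every $M$, a change of variables $\theta=\phi+O(\eps)$ that commutes with common rotations gives
\[
\dot\phi=\nu+\sum_{d=1}^M\eps^dg_d(\phi,\delta)+O(\eps^{M+1}),
\]
uniformly for bounded $\delta$. The $g_d$ are polynomials in $\delta$ and trigonometric polynomials in the phase differences on $\mathcal S$, and $g_1-\delta$ is independent of $\delta$. For $j\in\mathcal S$,
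\begin{equation}\label{gd}
g_{d,j}=\tilde g_{d,j}-\sum w\cos(\phi_l-\phi_j+d\beta).
\end{equation}
The sum runs over the $d$-links with one end at $j$, with $l$ denoting the other end. The term $\tilde g_{d,j}$ involves only phase differences within the $(d-1)$-class of $j$.
\end{proposition}

\subsection{Proof of Theorem~\ref{th:detune}}

\begin{IEEEproof}
Let $\mathcal K_d\subset\R^{\mathcal S}$ consist of the vectors that are constant on $d$-classes, and let $\mathcal H_d$ be the orthogonal complement of $\mathcal K_d$ in $\mathcal K_{d-1}$. Then $\one^\perp=\mathcal H_1\oplus\dots\oplus\mathcal H_{\bar d}$. For $\phi^*\in\{0,\pi\}^{\mathcal S}$, define symmetric matrices $L_d$ by
\begin{equation}\label{Ld}
z^\top L_dz=\sum_{d\text{-links}}w\sin(d\beta)\cos(\phi_l^*-\phi_j^*)(z_l-z_j)^2,
\end{equation}
where $j,l$ are the ends of the link. Clearly $L_d\mathcal K_d=0$. By \eqref{gd}, the Jacobian of the $\mathcal S$-components of $g_d$ at $\phi^*$ equals $-L_d$ on $\mathcal K_{d-1}$.

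First, we choose $\nu$ and $\phi^*$ so that each $L_d$ is positive definite on $\mathcal H_d$. Number the mediators $v=1,2,\dots$, and take $R^{2^v}\le|\nu_v|\le2R^{2^v}$ with $R$ large. Give all $\nu_v$ the sign of $\sin2\beta$, or either sign if $\bar d=1$. We start from $\phi^*=0$ and keep $\phi^*$ constant on $2$-classes. For $d\le2$, all coefficients in \eqref{Ld} are then positive.

We treat $d=3,\dots,\bar d$ in turn. Group the $d$-links into bundles according to their sets of interior nodes. Such a set induces a path, and the neighbors in $\mathcal S$ of each end of this path lie in one $2$-class. So all links of a bundle join the same two $2$-classes, and their coefficients have the same sign. Different bundles have total weights of different orders in $R$.

Regard the bundles as edges between $(d-1)$-classes, and choose a spanning forest of maximal absolute weight. By adding $\pi$ to $\phi^*$ on suitable $(d-1)$-classes, we make the coefficients of the forest positive. This does not change $L_1,\dots,L_{d-1}$. Every other bundle is smaller, by a factor $O(1/R)$, than each bundle on the forest path between its ends. By the Cauchy-Schwarz inequality, $L_d$ is positive definite on $\mathcal H_d$ for large $R$. We now fix $R$, $\nu$ and $\phi^*$.

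Next, we construct a trapping region. Take $M=5\bar d$. The implicit function theorem gives a bounded $\delta=\delta(\eps)$ for which the $\mathcal S$-components of $\sum_d\eps^{d-1}g_d(\phi^*,\delta)$ vanish. Near the circle $\phi^*+\R\one$, let $z$ be the projection of $\phi_{\mathcal S}-\phi^*$ onto $\one^\perp$. Then
\[
\dot z=-(H+O(\eps))E_\eps z+O(\|z\|^2)+O(\eps^{M+1}),
\]
where $E_\eps=\eps^dI$ and $H=L_d$ on $\mathcal H_d$. The range of $L_d$ lies in $\mathcal K_d^\perp=\mathcal H_1\oplus\dots\oplus\mathcal H_d$. Thus $H$ is block triangular with positive definite diagonal blocks. Scaling the blocks gives a matrix $W$, equal to a positive multiple of the identity on each $\mathcal H_d$, such that $WH+H^\top W$ is positive definite.

The function $V=z^\top WE_\eps z$ therefore satisfies
\[
\dot V\le-c\,\eps^{2\bar d}\|z\|^2+C\|z\|^3+C\eps^{5\bar d+1}\|z\|,
\]
with positive constants independent of $\eps$. On the level set $V=\eps^{6\bar d}$ we have $c'\eps^{3\bar d}\le\|z\|\le C'\eps^{5\bar d/2}$, so $\dot V<0$ there for small $\eps$. The region $V\le\eps^{6\bar d}$ is thus positively invariant. In it, the differences $\theta_j-\theta_l$ on $\mathcal S$ stay within $O(\eps)$ of $\phi^*_j-\phi^*_l$. All other pairs drift, since $\dot\theta=\nu+O(\eps)$.

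Finally, let $\mathcal V_1,\mathcal V_2,\dots$ be the node sets of the given subgraphs, followed by the remaining nodes as singletons. Apply the construction to each subgraph separately, and return to the original time. Add $r\Lambda$ to all frequencies in $\mathcal V_r$, which does not affect its trapping region. For $j\in\mathcal V_r$, put
\[
\tilde\theta_j=\theta_j+\sum_{r'\ne r}\sum_{l\in\mathcal V_{r'}}\frac{a_{jl}\cos(\theta_l-\theta_j-\alpha)}{(r'-r)\Lambda}.
\]
Differentiation shows that $\tilde\theta$ obeys the equations of the separate subnetworks up to $O(1/\Lambda)$. The inequalities $\dot V<0$ on the compact boundaries are strict. They therefore persist for large $\Lambda$, and under small changes of $\omega$. Nodes in different $\mathcal V_r$ drift apart for large $\Lambda$, which completes the proof.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:5}

When $\cos\alpha\ne0$, every frequency-locking pattern on a connected graph is almost globally attracting for an open set of weights and frequencies. Remote synchronization therefore needs no symmetry, no amplitude dynamics and no phase shift, and the graph alone excludes no pattern. The weights in our construction are strongly graded, and we have not estimated the size of the parameter sets or the rates of convergence. For prescribed weights, Theorem~\ref{th:detune} is local and requires the nontrivial blocks to lie in disjoint connected subgraphs. Whether detuning alone realizes every pattern for a generic phase shift remains open.

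\section{Appendix}

\subsection{Proof of Proposition~\ref{p:pair}}\label{app:pair}

\begin{IEEEproof}
Put $\tau=\tan\alpha$, $s=1-q^2$ and $x=\theta_2-\theta_1$. The equations are
\[
\dot x=(1+q^2-2q\sin x)/s,\qquad \dot\theta_1+\dot\theta_2=1+\tau\ddot x/\dot x .
\]
Substitution shows that they are solved by
\begin{gather*}
e^{\ii x}=-\ii\,\frac{e^{\ii t}-q}{1-qe^{\ii t}},\qquad P:=\frac1{\dot x}=\frac{|1-qe^{\ii t}|^2}{s},\\
\vartheta_u=\tfrac12(t\pm x-\tau\log P).
\end{gather*}
Here and below, the upper sign is for $u=2$ and the lower sign for $u=1$. The torus $\Gamma$ is the whole state space, so the pair is $k$-locked. Inverting $[\,\one\ \ \dot\vartheta\,]$ gives
\begin{equation}\label{Zpair}
Z_u=\big(\tfrac12(1\mp P\pm\tau\dot P),\ \pm P\big)^\top .
\end{equation}

Let $C_{u,N}=\av{Pe_{u,N}}$. Since the derivative of $Pe_{u,N}$ has mean zero,
\[
(2-\ii\tau)\av{\dot Pe_{u,N}}=\ii(2N-1)C_{u,N}\mp\ii A_{u,N}.
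\]
Together with \eqref{Zpair}, this yields
\begin{equation}\label{Bpair}
B_{u,N}=\frac{A_{u,N}}{\gamma}\binom10+C_{u,N}\,b_{u,N},
\end{equation}
where $\gamma=2\cos\alpha-\ii\sin\alpha$, and $b_{u,N}\in\mathbb C^2$ does not depend on $q$.

Up to a constant factor of modulus one,
\[
e^{\ii\vartheta_u}=e^{\ii k_ut}(1-qe^{\ii t})^{-\lambda}(1-qe^{-\ii t})^{-\lambda'},
\]
with $\lambda=(\ii\tau\pm1)/2$ and $\lambda'=(\ii\tau\mp1)/2$. We drop that factor, since it only multiplies columns of \eqref{Delta}. Then $\Delta$ is real analytic in $q\in(0,1)$. For $r=N-k_u\ge0$, the binomial series gives
\begin{equation}\label{hyp}
A_{u,N}=q^r\frac{(\lambda)_r}{r!}\;{}_2F_1(\lambda+r,\lambda';r+1;q^2),
\end{equation}
where $(\lambda)_r$ is the rising factorial. For $r<0$, replace $r$ by $|r|$ and exchange $\lambda$ and $\lambda'$. The same formulas with $\lambda-1,\lambda'-1$ in place of $\lambda,\lambda'$ give $sC_{u,N}$.

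Let $\ell(s)=s^{-\ii\tau}$ if $\tau\ne0$, and $\ell(s)=\log s$ if $\tau=0$. We use the connection formulas \cite[15.3.6 and 15.3.11]{as}. If $c-a-b=j-\ii\tau$ with $c,j$ positive integers, and $a,b$ are not integers, they state that
\[
{}_2F_1(a,b;c;1-s)=U(s)+s^j\ell(s)Y(s),
\]
where $U,Y$ are analytic at $0$ and $Y(0)\ne0$. In our case the real parts of $a$ and $b$ lie in $\frac12+\mathbb Z$, so also $(\lambda)_r\ne0$. We have $j=1$ for $A_{u,N}$ and $j=3$ for $sC_{u,N}$. Hence
\[
A_{u,N}=U+s\ell Y,\qquad C_{u,N}=s^{-1}\tilde U+s^2\ell\tilde Y,
\]
with $U,Y,\tilde U,\tilde Y$ analytic at $0$ and $Y(0)\ne0$.

Thus $\Delta(p_1,\dots,p_m)$ is a polynomial in $\ell$ whose coefficients are meromorphic at $s=0$. Each $\kappa_j$ has first entry $1$, so by \eqref{Bpair} the coefficient of $\ell^m$ is
\[
s^m\prod_{l=1}^mY_l(0)\,\Big(\det[\delta_{jl}+\eta_l/\gamma]+O(s)\Big).
\]
The last determinant equals $(\gamma+\sum_l\eta_l)/\gamma$. It is nonzero, because
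\[
\re\Big(\gamma+\sum_l\eta_l\Big)=(m+2)\cos\alpha .
\]

Suppose that $\Delta$ vanished identically. Analytic continuation around $s=0$ fixes the coefficients and takes $\ell$ through infinitely many distinct values. The polynomial would then have infinitely many roots for each small $s$, although its leading coefficient is nonzero. Hence $\Delta\not\equiv0$, and its zeros in $(0,1)$ are isolated.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{p:no}}\label{app:no}

\begin{IEEEproof}
Scale time so that both weights are $1$. The variables $x=\theta_2-(\theta_1+\theta_3)/2$ and $y=(\theta_3-\theta_1)/2$ satisfy
\[
\dot x=\nu-3\sin x\cos y,\qquad \dot y=\delta-\cos x\sin y,
\]
where $\nu=\omega_2-(\omega_1+\omega_3)/2$ and $\delta=(\omega_3-\omega_1)/2$. Suppose that $\delta\ne0$, that $y$ is bounded, and that $|x|\to\infty$.

Near each multiple of $\pi$, $y$ moves in the direction of $\delta$ with speed at least $|\delta|/2$. After shifting $x$ and $y$ by the same multiple of $\pi$, we may thus assume that $y$ eventually stays in a compact subset of $(0,\pi)$. There we put $G(y)=\sin^{-4}y$ and
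\[
H=\frac{\sin x}{\sin^3y}+\nu\int_{\pi/2}^yG(r)\,dr .
\]
Differentiation gives $\dot H=\delta\,G(y)\,\dot x$.

The annulus $\RS^1\times(0,\pi)$ contains finitely many equilibria, since they have prescribed values of $\sin(x\pm y)$. The solution does not converge, so its $\omega$-limit set contains a regular point. As in the Poincar\'e-Bendixson theorem, its successive crossings of a short transversal at that point converge.

Close each arc between successive crossings along the transversal. This gives Jordan curves $\gamma_j$, and the identity for $\dot H$ shows that $\oint_{\gamma_j}G\,dx\to0$. Since $|x|\to\infty$, infinitely many of them wind once around the annulus. Orient such a curve so that it winds in the direction of increasing $x$, and let $\mathcal B$ be the region below it. With $1$ denoting indicator functions, Green's theorem gives
\[
\oint_{\gamma_j}G\,dx=2\pi+\iint\big(1_{\mathcal B}-1_{\{y<\pi/2\}}\big)G'(y)\,dx\,dy .
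\]
The integrand is nonnegative, because $G'$ has the sign of $y-\pi/2$. So the left side is at least $2\pi$, a contradiction.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{p:nf}}\label{app:nf}

\begin{IEEEproof}
Put $\theta=\phi+h(\phi)$ with $h=\sum_{d=1}^M\eps^dh_d$. Comparing powers of $\eps$ gives
\begin{equation}\label{homol}
(Dh_d)\nu+g_d=[\delta+f(\phi+h)]_{d-1}-\sum_{0<b<d}(Dh_b)g_{d-b},
\end{equation}
where $[\cdot]_{d-1}$ is the coefficient of $\eps^{d-1}$. Let $g_d$ be the mean of the right side over the phases of the mediators. By rational independence, \eqref{homol} then has a unique trigonometric polynomial solution $h_d$ whose mean over these phases is zero. This proves all claims except \eqref{gd}.

Treat the weights as indeterminates. Induction in \eqref{homol} shows that $g_{d,j}$ and $h_{d,j}$ are homogeneous of degree $d$ in $(a,\delta)$, and that each of their monomials has two properties. Its edges, if there are any, form a connected subgraph containing $j$. Its coefficient is a combination of products with one factor $e^{\pm\ii(\phi_u-\phi_v)}$ for each factor $a_{uv}$.

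Let $j\in\mathcal S$. Collect in $\tilde g_{d,j}$ the monomials whose subgraphs meet $\mathcal S$ only within the $(d-1)$-class of $j$. Any other monomial reaches a node $l\in\mathcal S$ outside this class, hence at distance at least $d$. It therefore consists of the edges of a $d$-link $l=v_0,v_1,\dots,v_d=j$, each used once. Since $g_d$ does not depend on the mediators, only the modes $e^{\pm\ii(\phi_l-\phi_j)}$ remain.

Let $X_r$ be the coefficient of $e^{\ii(\phi_l-\phi_{v_r})}$ that the first $r$ edges of the link contribute to component $v_r$ of the right side of \eqref{homol}, at order $r$. The sum over $b$ contributes nothing to $X_r$. Indeed, its factor $g$ would have to come from a subpath that ends at a mediator, and such a term depends on the phase of that mediator. Hence $X_1=-\frac12a_{v_0v_1}e^{\ii\beta}$, and
\[
X_{r+1}=-\frac{\ii}{2}a_{v_rv_{r+1}}e^{\ii\beta}\,\frac{X_r}{-\ii\nu_{v_r}}=\frac{a_{v_rv_{r+1}}e^{\ii\beta}}{2\nu_{v_r}}X_r .
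\]
Thus $X_d=-\frac12we^{\ii d\beta}$, and adding the conjugate mode gives \eqref{gd}.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{vlasov2016} V.~Vlasov and A.~Bifone, ``Hub induced remote synchronization and desynchronization in complex networks of Kuramoto oscillators,'' arXiv:1610.01905, 2016.

\bibitem{bergner} A.~Bergner, M.~Frasca, G.~Sciuto, A.~Buscarino, E.~J. Ngamga, L.~Fortuna, and J.~Kurths, ``Remote synchronization in star networks,'' \emph{Physical Review E}, vol.~85, p.~026208, 2012.

\bibitem{gambuzza} L.~V. Gambuzza, A.~Cardillo, A.~Fiasconaro, L.~Fortuna, J.~G\'omez-Garde\~nes, and M.~Frasca, ``Analysis of remote synchronization in complex networks,'' \emph{Chaos}, vol.~23, p.~043103, 2013.

\bibitem{vlasov2015} V.~Vlasov, A.~Pikovsky, and E.~E.~N. Macau, ``Star-type oscillatory networks with generic Kuramoto-type coupling: A model for `Japanese drums synchrony','' \emph{Chaos}, vol.~25, 2015.

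\bibitem{kumar} M.~Kumar and M.~Rosenblum, ``Two mechanisms of remote synchronization in a chain of Stuart-Landau oscillators,'' arXiv:2108.13676, 2021.

\bibitem{gracht} S.~von~der Gracht, E.~Nijholt, and B.~Rink, ``A parametrisation method for high-order phase reduction in coupled oscillator networks,'' arXiv:2306.03320, 2023.

\bibitem{source} Y.~Qin, Y.~Kawano, B.~D.~O. Anderson, and M.~Cao, ``Partial exponential stability analysis of slow-fast systems via periodic averaging,'' arXiv:1910.07465, 2019.

\bibitem{nicosia} V.~Nicosia, M.~Valencia, M.~Chavez, A.~D\'iaz-Guilera, and V.~Latora, ``Remote synchronization reveals network symmetries and functional modules,'' \emph{Physical Review Letters}, vol.~110, p.~174102, 2013.

\bibitem{mediators} Y.~Qin, M.~Cao, B.~D.~O. Anderson, D.~S. Bassett, and F.~Pasqualetti, ``Mediated remote synchronization of Kuramoto-Sakaguchi oscillators: The number of mediators matters,'' arXiv:2003.07405, 2020.

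\bibitem{tiberi} L.~Tiberi, C.~Favaretto, M.~Innocenti, D.~S. Bassett, and F.~Pasqualetti, ``Synchronization patterns in networks of Kuramoto oscillators: A geometric approach for analysis and control,'' arXiv:1709.06193, 2017.

\bibitem{menara} T.~Menara, G.~Baggio, D.~S. Bassett, and F.~Pasqualetti, ``Stability conditions for cluster synchronization in networks of heterogeneous Kuramoto oscillators,'' arXiv:1806.06083, 2018.

\bibitem{cohesive} Y.~Qin, Y.~Kawano, O.~Portoles, and M.~Cao, ``Partial phase cohesiveness in networks of Kuramoto oscillator networks,'' arXiv:1906.01065, 2019.

\bibitem{functional} T.~Menara, G.~Baggio, D.~S. Bassett, and F.~Pasqualetti, ``Functional control of oscillator networks,'' arXiv:2102.08566, 2021.

\bibitem{zheng} Z.~Zheng, B.~Hu, and G.~Hu, ``Collective phase slips and phase synchronizations in coupled oscillator systems,'' \emph{Physical Review E}, vol.~62, p.~402, 2000.

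\bibitem{hi} F.~C. Hoppensteadt and E.~M. Izhikevich, \emph{Weakly Connected Neural Networks}. Springer, 1997.

\bibitem{ff} M.~E. Fisher and A.~T. Fuller, ``On the stabilization of matrices and the convergence of linear iterative processes,'' \emph{Proceedings of the Cambridge Philosophical Society}, vol.~54, pp.~417--425, 1958.

\bibitem{fen1} N.~Fenichel, ``Persistence and smoothness of invariant manifolds for flows,'' \emph{Indiana University Mathematics Journal}, vol.~21, pp.~193--226, 1971.

\bibitem{fen2} N.~Fenichel, ``Asymptotic stability with rate conditions, II,'' \emph{Indiana University Mathematics Journal}, vol.~26, pp.~81--93, 1977.

\bibitem{hps} M.~W. Hirsch, C.~C. Pugh, and M.~Shub, \emph{Invariant Manifolds}, Lecture Notes in Mathematics 583. Springer, 1977.

\bibitem{conley} C.~Conley, \emph{Isolated Invariant Sets and the Morse Index}. American Mathematical Society, 1978.

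\bibitem{svm} J.~A. Sanders, F.~Verhulst, and J.~Murdock, \emph{Averaging Methods in Nonlinear Dynamical Systems}, 2nd~ed. Springer, 2007.

\bibitem{as} M.~Abramowitz and I.~A. Stegun, Eds., \emph{Handbook of Mathematical Functions}. National Bureau of Standards, 1964.

\end{thebibliography}

\end{document}
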